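\documentclass[onecolumn]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{col}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}
\newcommand{\G}{\hat{\Gamma}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title{A Sharp Computational Threshold for\\ Robust Elastic Net Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust elastic net (REN), which includes the robust Lasso, minimizes a non-convex quadratic built from trimmed inner products. Projected gradient descent is known to approach its global optimum up to a residual error comparable to the statistical error. We determine when this residual can be removed, and how large it must be otherwise. For $n$ isotropic Gaussian samples and a regressor with $k$ non-zero entries of equal magnitude, the number of outliers has a sharp threshold $n_c\asymp\sqrt{n/(k\log n)}$, whose leading constant we find. Below $n_c$, the program has exactly one stationary point and projected gradient descent converges to it linearly. Above $n_c$, the global optimum is NP-hard to locate, although the restricted eigenvalue conditions still hold. With $n_o$ outliers, the best $l_2$ accuracy attainable in polynomial time is then, up to constants, $\sqrt{kn_o\log n/n}$ times the statistical error.
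\end{abstract}

\section{Introduction}
Many estimators for high-dimensional regression with corrupted data are defined by non-convex programs. A typical construction starts from the Lasso and replaces the sample covariance matrix by a corrected or robust surrogate, which may have negative eigenvalues \cite{lw12,ccm}. The analysis then has two parts. A statistical bound places the global optimum $\hb$ near the true regressor $\beta^*$, and an optimization bound places the iterates of a gradient method near $\hb$.

Liu, Lin and Yang \cite{ren} follow this plan for the robust elastic net (REN), whose surrogates are trimmed inner products. They allow $n_o\lesssim n/(k\log p)$ arbitrary outliers, where $n$ is the number of authentic samples, $p$ the dimension and $k$ the sparsity. Their optimization bound reads
\begin{equation}\label{old}
\|\beta^t-\hb\|_2^2\leq\gamma^t\|\beta^0-\hb\|_2^2+C\frac{\log p}{n}\|\hb-\beta^*\|_1^2+\|\hb-\beta^*\|_2^2
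\end{equation}
for some $\gamma\in(0,1)$. The last two terms do not vanish as $t\to\infty$. Such a residual is a standard feature of convergence results under restricted eigenvalue conditions \cite{anw,lw12,lw15}. It could be an artifact of the proof, a weakness of gradient descent, or an obstacle for every efficient algorithm.

We show that for REN the answer depends on the number of outliers and changes abruptly. The residual is an artifact below an explicit threshold, and an obstacle for every efficient algorithm above it. The threshold has the order at which the outliers overtake the noise in the statistical error. Thus the estimator becomes hard to compute as soon as the outliers start to determine its error.

\subsection{Related Work}
The trimmed inner product and the robust Lasso are due to Chen, Caramanis and Mannor \cite{ccm}. Linear convergence up to statistical precision is proved in \cite{anw} for convex losses and in \cite{lw12,lw15} for non-convex ones. In \cite{anw,lw15} the squared residual has the order of the squared statistical error times $k$ times the restricted eigenvalue tolerance. We know of no earlier lower bound for this residual. For sufficiently penalized programs, \cite{lw17,mbm} prove uniqueness of the stationary point and \cite{wlz} proves linear convergence to an exact local solution. Like these works, our positive result uses sparsity to recover strong convexity. Thresholds in the oversampling ratio for a benign landscape are studied in \cite{ms26}.

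On the negative side, quadratic programming over a simplex is NP-hard by the theorem of Motzkin and Straus \cite{motzkin}, which we use. Hardness is also known for concave penalties on worst-case data \cite{chen} and for sparse regression with ill-conditioned designs \cite{zwj}. Those reductions choose the whole design. In our setting all but a vanishing fraction of the rows are i.i.d.\ standard Gaussian, and the remaining rows are subject to trimming. Other robust estimators tolerate more outliers than REN when $n\gtrsim k^2\log p$ \cite{lslc,ln}. Our lower bound concerns the computation of $\hb$, and does not limit the estimation of $\beta^*$ by other means.

\subsection{Contributions}
\begin{itemize}
\item We find the number of outliers, including its leading constant, at which the REN program passes from a unique stationary point to NP-hardness.
\item Above the threshold we determine, up to constants, the smallest optimization error attainable in polynomial time. The residual in \eqref{old} can be reduced by the factor $kn_o\log n/n$, and no further.
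\item Without any complexity assumption, we construct spurious local minima at that distance from every global optimum.
\end{itemize}

\section{Robust Elastic Net Regression}
\subsection{Problem Setup}
Fix $\alpha\in(0,1]$, $\sigma>0$, $a>1$ and $b\in[0,1)$. Let $n\to\infty$ with $p=n^{a+o(1)}$ and $k=n^{b+o(1)}$. The regressor $\beta^*\in\mathbb{R}^p$ has entries $\pm k^{-1/2}$ on a set $S$ of size $k$, and vanishes elsewhere.
\begin{mydef}[Gaussian Data with Outliers]
The authentic sample consists of $n$ independent pairs with $x_l\sim N(0,I_p)$ and $y_l=\langle x_l,\beta^*\rangle+\epsilon_l$, where $\epsilon_l\sim N(0,\sigma^2)$ is independent of $x_l$. An adversary who sees this sample and $\beta^*$ appends $n_o\geq1$ arbitrary pairs.
\end{mydef}
We write $(X,y)$ for all the data, $X_j$ for the $j$th column of $X$, and $(X_{\mathcal A},y_{\mathcal A})$ for the authentic rows. Up to scaling, this is the model of \cite{ren} with identity covariance. The sample size and covariance conditions of \cite[Theorem 1]{ren} hold.

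\subsection{The REN Model}
\begin{mydef}[Trimmed Inner Product \cite{ccm}]
For $u,v\in\mathbb{R}^{n+n_o}$, discard the $n_o$ products $u_lv_l$ of largest magnitude, breaking ties arbitrarily. The sum of the remaining products is $\langle u,v\rangle_{n_o}$.
\end{mydef}
This is the form of trimming used in the proofs of \cite{ren}. The surrogates are
\[
\G_{ij}=\frac{\alpha}{n}\langle X_i,X_j\rangle_{n_o}+(1-\alpha)I_{ij},\qquad \hat\gamma_j=\frac1n\langle X_j,y\rangle_{n_o},
\]
and the estimator is
\begin{equation}\label{prog}
\hb\in\arg\min_{\|\beta\|_1\leq R}\LL(\beta),\qquad \LL(\beta)=\tfrac12\beta^T\G\beta-\langle\hat\gamma,\beta\rangle .
\end{equation}
As in \cite{ren}, the radius is $R=\|\beta^*\|_1=\sqrt k$. The case $\alpha=1$ is the robust Lasso.

\subsection{Projected Gradient Descent for REN}
Fix $\eta\geq1$; the choice in \cite{ren} is $\eta=2+\alpha$. From a feasible $\beta^0$, the algorithm iterates
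\begin{equation}\label{pgd}
\beta^{t+1}=\Pi\big(\beta^t-\eta^{-1}\nabla\LL(\beta^t)\big),
\end{equation}
where $\Pi$ is the Euclidean projection onto the feasible set. Let $\soft_\lambda(x)=\sign(x)(|x|-\lambda)_+$, applied to each coordinate. Then $\Pi(x)=\soft_\lambda(x)$ for some $\lambda\geq0$, which is positive only if $\|\Pi(x)\|_1=R$. The stationary points of \eqref{prog}, which include its local minima, are the fixed points of \eqref{pgd} for any $\eta$.

\section{Performance Guarantees and Limits}
\subsection{Preliminaries}
Fix $\delta\in(0,1/2)$. The constants $c,C$ may change between occurrences and depend only on $\alpha,\sigma,a,b,\eta,\delta$. High probability means probability tending to one over the authentic sample. Put
\[
\sigma_y=\sqrt{1+\sigma^2},\qquad s=\sqrt{\sigma^2+(1-\alpha)^2},\qquad D=\sigma_y+\alpha\sqrt k,
\]
\[
\theta=\frac{1+b}{2},\qquad A_+=\sqrt{a-b},\qquad A_-=\sqrt{a-\theta}.
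\]
The scales of the noise and of the corruption are
\[
\nu=s\sqrt{\frac{2\log n}{n}},\qquad \tau=\frac{n_o\log n}{n}.
\]
Throughout we assume the outlier condition of \cite{ren}, in the form $k\tau\leq c_0$. Here $c_0>0$ is a sufficiently small constant, chosen after all the others.
\begin{mydef}[Critical Number of Outliers]
\begin{equation}\label{nc}
n_c=\frac{s\,(A_+-A_-)}{\theta D}\sqrt{\frac{n}{2\log n}} .
\end{equation}
\end{mydef}
Since $n/n_c=n^{\theta+o(1)}$, this number satisfies
\begin{equation}\label{balance}
2D\,\frac{n_c}{n}\log\frac{n}{n_c}=(1+o(1))(A_+-A_-)\nu .
\end{equation}

\subsection{Optimization Error Bound}
\begin{thm}\label{upper}
Let $\gamma=(2\eta-1)/(2\eta+1)$. With high probability, the following hold for all outliers, all global optima $\hb$ and all feasible $\beta^0$.
\begin{enumerate}
\item[(a)] We have $\|\hb-\beta^*\|_2\leq C(\sqrt k\nu+k\tau)$, and for all $t$,
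\begin{equation}\label{floor}
\|\beta^t-\hb\|_2^2\leq\gamma^t\|\beta^0-\hb\|_2^2+Ck\tau\|\hb-\beta^*\|_2^2 .
\end{equation}
\item[(b)] If $n_o\leq(1-\delta)n_c$, there is $t_*=O(\log n)$ such that $\|\beta^t-\hb\|_2^2\leq4k\gamma^{t-t_*}$ for all $t\geq t_*$. In particular, $\hb$ is the only stationary point.
\end{enumerate}
\end{thm}
\begin{rem}
Part (a) applies the arguments of \cite{anw,lw12,ccm} to REN, and serves as the benchmark for our lower bound. Part (b) is the tractable side of the threshold.
\end{rem}

\subsection{Computational Lower Bound}
For the next theorem, the fixed parameters are rational and $p,k,n_o$ are computable in time polynomial in $n$. Algorithms are randomized Turing machines that may read each data entry to polynomially many bits.
\begin{thm}\label{lower}
There is a constant $c_1>0$ with the following property. Let $(1+\delta)n_c\leq n_o\leq n^{1-\delta}$. Suppose that a polynomial-time algorithm, for all large $n$ and against every adversary, outputs with probability at least $2/3$ a vector $\tilde\beta$ such that some global optimum $\hb$ satisfies
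\begin{equation}\label{goal}
\|\tilde\beta-\hb\|_2^2\leq c_1k\tau\|\hb-\beta^*\|_2^2\qquad\text{or}\qquad\|\tilde\beta-\hb\|_1\leq\tfrac18\|\hb-\beta^*\|_1 .
\end{equation}
Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if the algorithm is given $\beta^*$.
\end{thm}
\begin{rem}
Theorem \ref{lower} matches \eqref{floor}, so projected gradient descent is optimal among polynomial-time algorithms up to a constant. The hard instances have $\|\hb-\beta^*\|_2\asymp k\tau$. They therefore also attain the leading outlier term in the statistical bound of \cite{ren}, and the best attainable $l_2$ distance to $\hb$ has order $(k\tau)^{3/2}$. If $b>\delta$, the restriction $n_o\leq n^{1-\delta}$ follows from $k\tau\leq c_0$.
\end{rem}
\begin{rem}
Equation \eqref{balance} explains the threshold. Outliers change each entry of $\G$ by $O(\tau)$, so negative curvature needs about $1/\tau\approx n^\theta$ active variables. Among the irrelevant coordinates of the authentic gradient at $\beta^*$, the $k$th largest is about $A_+\nu$ and the $n^\theta$th largest is about $A_-\nu$. The adversary has to close this gap, and can move each side by $D(n_o/n)\log(n/n_o)$.
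\end{rem}
\begin{col}\label{local}
Let $(1+\delta)n_c\leq n_o\leq n^{1-\delta}$. With high probability, there are $n_o$ outliers for which \eqref{prog} has a local minimum $\tilde\beta$ that violates both inequalities in \eqref{goal} for every global optimum $\hb$.
\end{col}
The constrained program is treated in \cite{ren} as equivalent to its regularized form. With their usual tuning, however, the two have different complexity.
\begin{col}\label{pen}
Add the penalty $\lambda\|\beta\|_1$ to \eqref{prog}, where $\lambda=C(\nu+\sqrt k\tau)$ and $C$ is large. With high probability, for all outliers, this program has a unique stationary point. Its $l_2$ error is $O(\sqrt k\nu+k\tau)$, and proximal gradient descent with $\eta=1$ converges to it linearly.
\end{col}
\begin{rem}
Corollary \ref{pen} is an instance of the phenomenon found in \cite{lw17,wlz,mbm}. We include it because it applies to the same data on which \eqref{prog} is NP-hard.
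\end{rem}

\section{Concluding Remarks}
The optimization guarantee for REN can be made exact below $n_c$ outliers. Above $n_c$, it can be improved to \eqref{floor} and no further, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For non-convex losses, the residual in the restricted strong convexity theory is therefore a real computational barrier, even under an isotropic Gaussian design. Our lower bound limits every guarantee that covers this design, but the constant in \eqref{nc} is specific to our model. We leave open the threshold for correlated designs and for adversaries who do not see the sample.

\section{Proof of Theorem \ref{upper}}
\subsection{Technical Lemmas}
For two columns $u,v$ of $[X,\,y/\sigma_y]$, let $q_1,\dots,q_n$ be their authentic products in order of decreasing magnitude. Call the pair \emph{independent} if it is $(X_i,X_j)$ with $i\neq j$, or $(X_j,y/\sigma_y)$ with $j\notin S$. Let $\bar n\geq n_o$ be an integer with $n^c\leq\bar n\leq n^{1-c}$, and put $\bar L=\log(n/\bar n)$.
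\begin{lemma}\label{trim}
With high probability, for all outliers, every pair has $|q_1|\leq C\log n$ and $|\langle u,v\rangle_{n_o}-\sum_lq_l|\leq Cn_o\log n$. Moreover, uniformly over independent pairs,
\[
|q_{\bar n}|\geq(1-o(1))\bar L,\qquad\max_{r\leq\bar n}\Big|\sum_{l\leq r}q_l\Big|\leq C\sqrt{\bar n\log^3n},\qquad\Big|\langle u,v\rangle_{n_o}-\sum_lq_l\Big|\leq(1+o(1))\bar n\bar L .
\]
\end{lemma}
\begin{proof}
Trimming removes $q_1,\dots,q_r$ for some $r\leq n_o$. It keeps exactly $r$ outlier products, each of magnitude at most $|q_r|$. Hence
\begin{equation}\label{swap}
\Big|\langle u,v\rangle_{n_o}-\sum_lq_l\Big|\leq\Big|\sum_{l\leq r}q_l\Big|+\sum_{l\leq r}|q_l| .
\end{equation}
All authentic entries are $O(\sqrt{\log n})$ with high probability, which gives the first claim.

For independent standard Gaussians $G,G'$ we have $P(|GG'|>x)=e^{-x+o(x)}$, because $\min(G^2,G'^2)\leq|GG'|\leq(G^2+G'^2)/2$. Fix $\kappa\in(0,1)$. The expected number of magnitudes above $(1-\kappa)\bar L$ is at least $\bar nn^{c}$, and the expected number above $(1+\kappa)\bar L$ is at most $\bar nn^{-c}$, for some $c>0$ depending on $\kappa$. By Chernoff's inequality and a union bound over pairs, the first count is at least $\bar n$ and the second is at most $\bar n/\log n$. Thus $|q_{\bar n}|\geq(1-\kappa)\bar L$ and $\sum_{l\leq\bar n}|q_l|\leq(1+\kappa)\bar n\bar L+C\bar n$. Given the magnitudes, the signs are independent and uniform, so Hoeffding's inequality bounds the signed sums. Now apply \eqref{swap} and let $\kappa\to0$.
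\end{proof}

Let $W=X_{\mathcal A}^TX_{\mathcal A}/n-I$. By Lemma \ref{trim}, every entry of $\G-I-\alpha W$ is $O(\tau)$. Define
\[
\|v\|_*=\max\{\|v\|_2/\sqrt k,\ \|v\|_1/k\},
\]
and let $Z(v)$ index the $k$ entries of $Wv$ of largest magnitude.
\begin{lemma}\label{mat}
With high probability, for all outliers, all $u,v\in\mathbb{R}^p$ and all integers $1\leq m\leq n/\log n$,
\begin{align}
|u^TWv|&\leq C\sqrt m\,\nu\big(\|u\|_2+\|u\|_1/\sqrt m\big)\big(\|v\|_2+\|v\|_1/\sqrt m\big),\label{rip}\\
|u^T(\G-I)v|&\leq\tfrac18\big(\|u\|_2^2+\|v\|_2^2\big)+C\tau\big(\|u\|_1^2+\|v\|_1^2\big).\label{re}
\end{align}
Moreover, with $Z=Z(v)$,
\begin{equation}\label{exc}
\|(Wv)_Z\|_*+\|(Wv)_{Z^c}\|_\infty\leq C\sqrt k\nu\|v\|_*,\qquad\|(\G-I-\alpha W)v\|_\infty\leq Ck\tau\|v\|_* .
\end{equation}
\end{lemma}
\begin{proof}
The singular values of an $n\times j$ standard Gaussian matrix, $j\leq n$, lie within $\sqrt j+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ \cite{ds}. By a union bound, all principal submatrices of $W$ of order $2m$ have operator norm at most $C\sqrt m\nu$. Sort the entries of $v$ by magnitude and cut them into blocks of size $m$. The $l_2$ norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt m$. Doing the same for $u$ gives \eqref{rip}.

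For \eqref{re}, take $m=\lfloor c/\nu^2\rfloor$, and use $\nu^2\leq C\tau$ and the entrywise bound on $\G-I-\alpha W$. For \eqref{exc}, take $m=k$ and $u$ supported on $Z$. This gives $\|(Wv)_Z\|_2\leq Ck\nu\|v\|_*$, and the entries outside $Z$ have magnitude at most $\|(Wv)_Z\|_2/\sqrt k$. The last inequality follows from the entrywise bound.
\end{proof}

Let $g=\hat\gamma-\G\beta^*$. Its counterpart without outliers or trimming is
\[
\xi=X_{\mathcal A}^Ty_{\mathcal A}/n-(I+\alpha W)\beta^*=(1-\alpha)W\beta^*+X_{\mathcal A}^T\epsilon/n .
\]
Lemma \ref{trim} gives
\begin{equation}\label{shift}
\|g-\xi\|_\infty\leq C\sqrt k\tau,\qquad\max_{j\notin S}|g_j-\xi_j|\leq(1+o(1))D\bar n\bar L/n .
\end{equation}
\begin{lemma}\label{field}
Fix $A\in(0,\sqrt a)$. With high probability, $\|\xi\|_\infty\leq C\nu$ and $\|\xi_S\|_1=o(k\nu)$, and both $\{j\notin S:\xi_j\geq A\nu\}$ and $\{j\notin S:|\xi_j|\geq A\nu\}$ have size $n^{a-A^2+o(1)}$.
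\end{lemma}
\begin{proof}
Each $\xi_j$ is an average of $n$ independent centered variables of bounded sub-exponential norm. Bernstein's inequality gives the first claim. The second follows from $\mathbb{E}|\xi_j|\leq C/\sqrt n$ and Markov's inequality. Given $\epsilon$ and the columns in $S$, the $\xi_j$ with $j\notin S$ are i.i.d.\ centered Gaussians. Their variance is $\|(1-\alpha)X_{\mathcal A}\beta^*+\epsilon\|_2^2/n^2=(1+o(1))s^2/n$. Both counts are thus binomial with mean $n^{a-A^2+o(1)}$.
\end{proof}

\subsection{Main Proof}
\paragraph{Part (a).} Every feasible $\beta$ has $\|\beta_{S^c}\|_1\leq\|(\beta-\beta^*)_S\|_1$, and hence
\begin{equation}\label{cone}
\|\beta-\beta^*\|_1\leq2\sqrt k\|\beta-\beta^*\|_2 .
\end{equation}
Let $\Delta=\hb-\beta^*$. By \eqref{re}, \eqref{cone} and optimality,
\[
\tfrac14\|\Delta\|_2^2\leq\tfrac12\Delta^T\G\Delta\leq\langle g,\Delta\rangle\leq2\sqrt k\|g\|_\infty\|\Delta\|_2 .
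\]
Since $\|g\|_\infty\leq C(\nu+\sqrt k\tau)$, this proves the statistical bound.

Put $d^t=\beta^t-\hb$. The map $\Pi$ is firmly non-expansive and $\hb$ is a fixed point of \eqref{pgd}, so
\[
\eta\|d^{t+1}\|_2^2\leq\langle d^{t+1},(\eta-1)d^t-(\G-I)d^t\rangle .
\]
By \eqref{re},
\begin{equation}\label{contract}
\eta\|d^{t+1}\|_2^2\leq\Big(\frac{\eta-1}{2}+\frac18\Big)\big(\|d^{t+1}\|_2^2+\|d^t\|_2^2\big)+C\tau\big(\|d^{t+1}\|_1^2+\|d^t\|_1^2\big).
\end{equation}
By \eqref{cone}, $\|d^t\|_1\leq2\sqrt k\|d^t\|_2+4\sqrt k\|\Delta\|_2$. For small $c_0$, each term $C\tau\|d^t\|_1^2$ is therefore at most $\frac18\|d^t\|_2^2+O(k\tau\|\Delta\|_2^2)$. Rearranging gives $\|d^{t+1}\|_2^2\leq\gamma\|d^t\|_2^2+Ck\tau\|\Delta\|_2^2$, and \eqref{floor} follows.

\paragraph{Part (b).} We show that the iterates eventually have $o(1/\tau)$ non-zero entries. Here $\tau\leq n^{-\theta+o(1)}$ and $\sqrt k\tau\leq C\nu$. By part (a) and \eqref{cone}, there is $t_0=O(\log n)$ such that $\|\beta^t-\beta^*\|_*\leq C\nu$ for $t\geq t_0$. For such $t$, put $e^t=(\G-I)(\beta^t-\beta^*)$ and $Z_t=Z(\beta^t-\beta^*)$. By \eqref{exc}, $|e^t_j|=o(\nu)$ uniformly over $j\notin Z_t$. For some $\lambda_t\geq0$, the update is
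\begin{equation}\label{upd}
\eta\beta^{t+1}=\soft_{\lambda_t}\big((\eta-1)\beta^t+\beta^*+g-e^t\big).
\end{equation}

Let $\kappa=\delta(A_+-A_-)/4$, and define
\[
V_+=\{j\notin S:|\xi_j|\geq(A_+-\kappa)\nu\},\qquad V_-=\{j\notin S:|\xi_j|\geq(A_-+\kappa)\nu\}.
\]
By Lemma \ref{field}, $|V_+|/k\to\infty$ and $|V_-|\leq n^{\theta-c}$. The iterates have $l_1$ norm at most $Ck\nu$ outside $S$, so some $j\in V_+\setminus Z_t$ has $|\beta^t_j|+|\beta^{t+1}_j|=o(\nu)$. For this $j$, \eqref{upd} gives $\lambda_t\geq|g_j|-o(\nu)$. Taking $\bar n=\lfloor(1-\delta)n_c\rfloor$ in \eqref{shift} and using \eqref{balance}, we get
\[
2\max_{i\notin S}|g_i-\xi_i|\leq(A_+-A_--4\kappa+o(1))\nu .
\]
Consequently every $i\notin S\cup V_-\cup Z_t$ has $|g_i-e^t_i|\leq\lambda_t-\kappa\nu$, and so
\[
|\beta_i^{t+1}|\leq\big((1-1/\eta)|\beta_i^t|-\kappa\nu/\eta\big)_+ .
\]
Since $|\beta_i^t|\leq\sqrt k$, a coordinate outside $S\cup V_-$ is zero if it has avoided the sets $Z_t$ during the last $t_1=O(\log n)$ steps. For $t\geq t_*=t_0+t_1$, the support of $\beta^t$ thus has size at most $k+|V_-|+kt_1=o(1/\tau)$. The same bound holds for $\hb$, since the sequence started at $\hb$ is constant.

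Hence $C\tau\|d^t\|_1^2\leq\frac18\|d^t\|_2^2$ for $t\geq t_*$, and \eqref{contract} gives $\|d^{t+1}\|_2^2\leq\gamma\|d^t\|_2^2$. As $\|d^{t_*}\|_2^2\leq4k$, the bound follows. Starting the algorithm at a stationary point shows that this point is $\hb$. \qed

\section{Proof of Theorem \ref{lower}}
We reduce from the independent set problem, using two kinds of outliers. \emph{Shift rows} make the gradient exactly constant on a large set $T$ of irrelevant variables. The optimum then puts a positive mass on $T$, and only the quadratic term decides how this mass is distributed. \emph{Coupling rows} write a graph into that quadratic term. A coupling row is huge on one block of variables and tiny on another. Trimming deletes the products within the first block, and those within the second are negligible. What remains is an indefinite matrix supported between the two blocks.

\subsection{Construction of the Outliers}
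We use Lemmas \ref{trim}--\ref{field} with $\bar n=n_o$. Their events do not depend on the graph.

\paragraph{Parameters.} Set
\[
\kappa=\frac{\delta}{20},\quad L=\log\frac n{n_o},\quad\ell=(1-\kappa)L,\quad h=\frac{n_oLD}{n},\quad\lambda_0=A_-\nu+(1-5\kappa)h .
\]
The function $x\log(n/x)$ increases for $x\leq n/e$, so \eqref{balance} gives $(A_+-A_-)\nu\leq(2-12\kappa)h$. Therefore $\nu\leq Ch$ and $\lambda_0\asymp h\asymp\sqrt k\tau$. Also,
\begin{equation}\label{window}
A_-\nu-\kappa h=\lambda_0-(1-4\kappa)h,\qquad A_+\nu+\kappa h\leq\lambda_0+(1-6\kappa)h .
\end{equation}
Let $U=\{j\notin S:|\xi_j|>A_+\nu+\kappa h\}$ and $J=S\cup U$. By Lemma \ref{field}, $|U|\leq kn^{-c}$. Define a reference point $\beta^\circ$, equal to $\soft_{\lambda_0}(\beta^*+\xi)$ on $J$ and zero elsewhere. Since $h\leq Cc_0/\sqrt k$, we have $\beta^\circ_i=\beta_i^*+\xi_i-\lambda_0\sign(\beta_i^*)$ for $i\in S$, and this has the sign of $\beta_i^*$. Hence
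\begin{equation}\label{ref}
\|\beta^\circ-\beta^*\|_*\leq Ch,\qquad\|\beta^\circ-\beta^*\|_1=k\lambda_0+o(kh),\qquad\|\beta^\circ\|_1=R-k\lambda_0+o(kh).
\end{equation}
Call $j$ \emph{eligible} if $j\notin J\cup Z(\beta^\circ-\beta^*)$ and $\xi_j\geq A_-\nu-\kappa h$. By Lemma \ref{field} there are at least $n^{\theta+c}$ eligible indices, while $1/\tau\leq n^{\theta+o(1)}$. We can thus fix $\zeta=n^{-c}$, with $c$ small, such that there are at least $1/(\zeta\tau)$ eligible indices and
\[
\max\big\{\sqrt k\nu,\ \tau,\ \sqrt{(\log n)/n_o}\big\}\leq\zeta .
\]

\paragraph{The target matrix.} Let $H$ be a graph on $N$ vertices, where $2\leq N\leq\zeta^{-1/10}$, and let $z\in(0,1]$. Put
\[
m_0=\lceil4n/(\kappa\alpha\ell n_o)\rceil\asymp1/\tau,\qquad m_1=N^2m_0 .
\]
Choose disjoint sets of eligible indices: $B,B'$ of size $m_0$, and $T_1,\dots,T_N$ of size $m_1$. Their union $T$ has size at most $CN^3/\tau$, so there are enough indices. To \emph{couple} disjoint sets $P,P'$ with weight $\mu$ means to set $M_{ij}=M_{ji}=\mu$ for $i\in P$ and $j\in P'$. Starting from $M=0$, we couple
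\begin{itemize}
\item $B$ and $B'$ with weight $-1/m_0+2z/m_1$;
\item $B\cup B'$ and $T_1\cup\dots\cup T_N$ with weight $2/m_1$;
\item $T_v$ and $T_{v'}$ with weight $1/m_1$, for every edge $vv'$ of $H$.
\end{itemize}

\paragraph{The rows.} For each coupling $(P,P',\mu)$, append $r$ copies of the row
\[
x_j=n\ \ (j\in P),\qquad x_j=\frac{\mu}{\alpha r}\ \ (j\in P'),\qquad x_i=n^2\ \ (i\in S),\qquad y=n^2,
\]
whose other entries are zero. We take $r=\lceil n/(\alpha\ell m_0)\rceil$ for the first coupling and $r=\lceil2n/(\alpha\ell m_1)\rceil$ for the others. The products between $P$ and $P'$ then have magnitude in $[\ell/4,\ell]$. The number of coupling rows is at most $2n/(\alpha\ell m_0)+N^2\leq\kappa n_o$.

The remaining $n_1\geq(1-\kappa)n_o$ outliers are copies of the shift row
\[
x_i=-n\sign(\beta_i^*)\ \ (i\in S),\qquad x_j=\psi_j\ell/n\ \ (j\notin S),\qquad y=n\sigma_y .
\]
Here $\psi_j=0$ on $U$, and the other $\psi_j\in[-1,1]$ are chosen below.

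\paragraph{The resulting surrogates.} Every outlier product is either huge, of magnitude at least $n$, or small, of magnitude at most $\ell$ (at most $\sigma_y\ell$ if it involves $y$). By Lemma \ref{trim}, all huge products are trimmed. All outlier products among $y$ and the columns in $S$ are huge, so $g_S=\xi_S$. For an independent pair, Lemma \ref{trim} shows that all small products are kept and that the trimmed authentic products sum to $O(n\zeta\tau)$. Put $\tau_1=n_1\ell/n\asymp\tau$. For $i\in S$ and distinct $j,j'\notin S$, we obtain
\begin{equation}\label{entries}
\begin{aligned}
\G_{jj'}&=\alpha W_{jj'}+M_{jj'}+O(\zeta\tau),\\
\G_{ji}&=\alpha W_{ji}-\alpha\tau_1\psi_j\sign(\beta_i^*)+O(\zeta\tau),\\
\hat\gamma_j&=(X_{\mathcal A}^Ty_{\mathcal A})_j/n+\sigma_y\tau_1\psi_j+O(\zeta\tau).
\end{aligned}
\end{equation}
The error terms in the last two lines do not depend on $\psi$. Neither does the first when $j'\in U$.

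\paragraph{The choice of $\psi$.} For $j\notin S$, \eqref{entries} gives $g_j=\xi_j+h_1\psi_j+O(\zeta h)$, where $h_1=\tau_1D\geq(1-2\kappa)h$. For $j\notin J\cup T$, let $\psi_j$ be the point of $[-1,1]$ nearest to $-\xi_j/h_1$. By \eqref{window},
\begin{equation}\label{inactive}
|g_j|\leq\lambda_0-3\kappa h\qquad(j\notin J\cup T).
\end{equation}
For $j\in T$ we have exactly $(\hat\gamma-\G\beta^\circ)_j=r_j+h_2\psi_j$, where $r_j$ does not depend on $\psi$ and
\[
h_2=\tau_1\big(\sigma_y+\alpha\|\beta^\circ_S\|_1\big)\geq(1-Ck\tau)h_1\geq(1-3\kappa)h .
\]
By \eqref{entries}, eligibility and \eqref{exc},
\[
r_j=\xi_j-\alpha\big(W(\beta^\circ-\beta^*)\big)_j+O(\zeta h)=\xi_j+O(\zeta h).
\]
By \eqref{window}, $|\lambda_0-\xi_j|\leq(1-4\kappa)h$ on $T$. Hence $\psi_j=(\lambda_0-r_j)/h_2$ lies in $[-1,1]$. This choice gives
\begin{equation}\label{flat}
(\hat\gamma-\G\beta^\circ)_j=\lambda_0\qquad(j\in T).
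\end{equation}

\subsection{Technical Lemmas}
The first lemma describes the global optima. Put $\chi=(k\tau+\zeta)h$, and note that $\chi/h\leq c_0+o(1)$.
\begin{lemma}\label{struct}
Every global optimum has the form $\hb=\beta^\circ+d+\hat u$, where $\hat u$ is the positive part of $\hb_T$, and
\[
\|d\|_*\leq C\chi,\qquad d_T\leq0,\qquad\|d_T\|_1\leq C\zeta kh .
\]
The mass $\rho=\|\hat u\|_1$ lies in $[0.95k\lambda_0,\,1.05k\lambda_0]$. Moreover, $\|\hb-\beta^*\|_1\leq2.2k\lambda_0$ and $\|\hb-\beta^*\|_2\asymp\sqrt kh\asymp k\tau$.
\end{lemma}
\begin{proof}
Let $\Delta=\hb-\beta^*$ and $Z=Z(\Delta)$. By Theorem \ref{upper}(a) and \eqref{cone}, $\|\Delta\|_*\leq Ch$. Define a vector $x$, equal to $\beta^*+\xi$ on $J$, to $\lambda_0$ on $T$, and to $g$ elsewhere. By \eqref{inactive}, $\soft_{\lambda_0}(x)=\beta^\circ$. Stationarity gives, for some $\lambda\geq0$,
\[
\hb=\soft_\lambda(x+f),\qquad f=\beta^*+g-x-(\G-I)\Delta .
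\]
On $J$ we have $g_j=\xi_j+O(\zeta h)$. On $T$ we have $g_j=\lambda_0+O(\chi)$, by \eqref{flat}, eligibility and \eqref{exc}. Thus \eqref{exc} yields
\[
\|f+\alpha W\Delta\|_\infty\leq C\chi,\qquad\|f_{Z^c}\|_\infty\leq C\chi,\qquad\|f_Z\|_*\leq C\chi .
\]

We claim that $|\lambda-\lambda_0|\leq C\chi$. The set $T\setminus Z$ has at least $m_0$ elements, each with $\hb_j\geq\lambda_0-\lambda-C\chi$. Since $\|\Delta\|_1/m_0\leq C\chi$, we get $\lambda\geq\lambda_0-C\chi>0$, and so $\|\hb\|_1=R$. Suppose that $\lambda\geq\lambda_0+\|f_{Z^c}\|_\infty$. Then $\hb$ vanishes outside $J\cup Z$, and $|\hb_j|\leq|\beta^\circ_j|+|f_j|$ for all $j$. By \eqref{ref}, $\|\hb\|_1\leq\|\beta^\circ\|_1+Ck\chi<R$. This contradiction proves the claim.

By the claim and \eqref{inactive}, $\hb$ vanishes outside $J\cup T\cup Z$. It is non-negative on $T\setminus Z$. Hence $d$ is supported on $J\cup Z$, which has at most $3k$ elements. There $|d_j|\leq|f_j|+C\chi$, so $\|d\|_*\leq C\chi$. On $T$ we have $d_j=\min(\hb_j,0)$ and $x_j+f_j+\alpha(W\Delta)_j>0$, so $|d_j|\leq|(W\Delta)_j|$. By \eqref{exc}, $\|d_T\|_1\leq\|(W\Delta)_Z\|_1\leq C\zeta kh$.

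Finally, $\hat u$ and $\beta^\circ+d$ have disjoint supports. Hence $\rho=R-\|\beta^\circ+d\|_1=k\lambda_0+O(k\chi)+o(kh)$. The bounds on $\Delta$ follow from \eqref{ref}, $\|\Delta\|_*\leq Ch$ and $\rho\leq\|\Delta\|_1\leq2\sqrt k\|\Delta\|_2$.
\end{proof}

Let $\mathcal U$ be the set of non-negative vectors supported on $T$ with sum $\rho$, and define
\[
Q(u)=\frac{m_1}{\rho^2}\,u^T(I+M)u,\qquad w(u)=\frac1\rho\sum_{j\in B\cup B'}u_j .
\]
Write $\iota$ for the independence number of $H$.
\begin{lemma}\label{gadget}
Every $u\in\mathcal U$, with $w=w(u)$, satisfies $Q(u)\geq zw+(1-w)/\iota+2w(1-w)$. Moreover, $\min_{\mathcal U}Q=\min\{z,1/\iota\}$.
\end{lemma}
\begin{proof}
Let $w_B,w_{B'},w_v$ be the fractions of the mass on $B,B',T_v$. Applying Cauchy--Schwarz in each block gives
\[
Q(u)\geq(N^2-z)(w_B-w_{B'})^2+zw^2+4w(1-w)+\sum_vw_v^2+2\sum_{vv'\in E(H)}w_vw_{v'},
\]
with equality when $u$ is constant on blocks. The Motzkin--Straus theorem \cite{motzkin} states that the minimum of the last two terms together, over $w_v\geq0$ with $\sum_vw_v=1-w$, is $(1-w)^2/\iota$. Thus $Q(u)\geq zw^2+4w(1-w)+(1-w)^2/\iota$. As $z\leq1$ and $1/\iota\leq1$, the first claim follows. The values $z$ and $1/\iota$ are attained by spreading the mass evenly over $B\cup B'$, or over the blocks of a maximum independent set.
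\end{proof}

\begin{lemma}\label{near}
For large $n$, every global optimum satisfies $Q(\hat u)\leq\min_{\mathcal U}Q+1/(20N^2)$.
\end{lemma}
\begin{proof}
For $u\in\mathcal U$ the point $\beta^\circ+d+u$ is feasible, since $\|\beta^\circ+d\|_1+\rho=R$. By \eqref{flat},
\begin{equation}\label{expand}
\LL(\beta^\circ+d+u)=\LL(\beta^\circ+d)-\lambda_0\rho+\tfrac12u^T\G u+u^Td+u^T(\G-I)d .
\end{equation}
We have $u^Td\leq0=\hat u^Td$.

Consider the matrix $\G-I-M$ on $T\times T$. It is the sum of $\alpha W$, a diagonal matrix with entries $O(\tau)$, and a matrix with entries $O(\zeta\tau)$. By \eqref{rip}, its operator norm is at most $C(\sqrt{|T|}\nu+\tau+|T|\zeta\tau)\leq CN^3\zeta$.

Next we bound the last term of \eqref{expand}. We use
\[
\rho\asymp kh,\qquad\sqrt kh^2\asymp\tau\rho,\qquad\nu\chi\leq C(\sqrt k\nu+\zeta)h^2\leq C\zeta h^2 .
\]
By \eqref{entries}, there are four contributions.
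\begin{itemize}
\item By \eqref{rip} with $m=|T|\geq k$, the matrix $\alpha W$ contributes at most $C\sqrt{|T|k}\,\nu\chi\|u\|_2\leq CN^{3/2}\zeta\sqrt\tau\rho\|u\|_2$.
\item The remaining entries on $T\times T$ are $O(\tau)$. They contribute at most $C\tau\rho\|d_T\|_1\leq C\zeta\tau\rho^2$.
\item The error terms on $T\times T^c$ contribute at most $C\zeta\tau\rho\|d\|_1\leq C\zeta\tau\rho^2$.
\item The shift rows contribute $-\alpha\tau_1\big(\sum_{j\in T}\psi_ju_j\big)\sum_{i\in S}\sign(\beta_i^*)d_i$. On $T$ we have $\psi_j=\lambda_0/h_2+O(\nu/h+\zeta)$. Up to a term that does not depend on $u$, this contribution is at most $C\tau\rho(\nu/h+\zeta)k\chi\leq C\zeta\tau\rho^2$.
\end{itemize}
The optimality of $\hb$ therefore gives, for all $u\in\mathcal U$,
\[
Q(\hat u)\leq Q(u)+CN^3\zeta\,\frac{m_1}{\rho^2}\big(\|\hat u\|_2^2+\|u\|_2^2+\tau\rho^2\big).
\]
The entries of $M$ are at least $-1/m_0$, so $m_1\|u\|_2^2/\rho^2\leq Q(u)+N^2$ on $\mathcal U$. Also $m_1\tau\leq CN^2$. Let $u$ minimize $Q$, so that $Q(u)\leq1$. Rearranging gives $Q(\hat u)\leq\min_{\mathcal U}Q+CN^5\zeta$. The lemma follows, since $N^7\zeta\leq\zeta^{3/10}\to0$.
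\end{proof}

\subsection{Main Proof}
Define the linear statistic $\varphi(\beta)=(k\lambda_0)^{-1}\sum_{j\in B\cup B'}\beta_j$, and let $w=w(\hat u)$. Lemmas \ref{gadget} and \ref{near} give
\[
(z-1/\iota)_+\,w+(1/\iota-z)_+\,(1-w)+2w(1-w)\leq\frac1{20N^2}.
\]
The last term forces $w\leq0.1$ or $w\geq0.9$. By Lemma \ref{struct}, $\varphi(\hb)=w\rho/(k\lambda_0)+O(\zeta)$. Hence every global optimum has the following properties.
\begin{enumerate}
\item[(i)] Either $\varphi(\hb)\leq0.15$ or $\varphi(\hb)\geq0.85$.
\item[(ii)] If $z-1/\iota\geq1/(2N^2)$, then $\varphi(\hb)\leq0.15$.
\item[(iii)] If $1/\iota-z\geq1/(2N^2)$, then $\varphi(\hb)\geq0.85$.
\end{enumerate}
Each inequality in \eqref{goal} implies
\begin{equation}\label{phi}
|\varphi(\tilde\beta)-\varphi(\hb)|\leq0.3 .
\end{equation}
Indeed, under the second inequality the difference is at most $2.2/8$. Under the first it is at most $\sqrt{2m_0c_1k\tau}\,\|\hb-\beta^*\|_2/(k\lambda_0)\leq C\sqrt{c_1}$, and we choose $c_1$ small.

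Given a graph $H$ and an integer $2\leq K\leq N$, it is NP-complete to decide whether $\iota\geq K$. Choose $n$ polynomial in $N$ so that $N\leq\zeta^{-1/10}$. Fix $\beta^*$, draw an authentic sample, and construct the outliers with $z=1/(K-\frac12)$. Then (ii) applies if $\iota\geq K$, and (iii) applies if $\iota\leq K-1$. Run the algorithm, and accept if $\varphi(\tilde\beta)<1/2$. By \eqref{phi}, the answer is correct with probability at least $2/3-o(1)$, which repetition amplifies.

It remains to check finite precision. Gaussians can be sampled to polynomially many bits in polynomial time. The selection of $U$ and $T$ and the rounding of $m_0$ and $r$ tolerate additive errors of $2^{-n}$. The only other discontinuous step is the sorting of authentic products, whose magnitudes are $2^{-n}$-separated with high probability. The remaining steps are arithmetic operations with denominators at least $n^{-C}$, and Lipschitz truncations. The reduction can thus supply every entry to the requested precision in polynomial time. \qed

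\section{Proof of Corollary \ref{local}}
Let $H$ have two vertices and no edge, and let $z$ vary in $[1/4,1]$. The numbers of rows, the vector $\psi$ and the pattern of huge products do not depend on $z$. Hence $\LL$ is continuous in $z$. By compactness, the set of $z$ for which some global optimum has $\varphi\geq0.85$ is closed. It contains $1/4$ by (iii), and excludes $1$ by (ii). Let $z^*<1$ be its maximum.

At $z^*$, property (i) shows that the minimum of $\LL$ over feasible points with $\varphi\geq1/2$ is strictly less than its minimum over feasible points with $\varphi=1/2$. This remains true for some $z>z^*$. For that $z$, let $\tilde\beta$ minimize $\LL$ over the first set. Then $\varphi(\tilde\beta)>1/2$, so $\tilde\beta$ is a local minimum of \eqref{prog}. Every global optimum has $\varphi(\hb)\leq0.15$, by (i) and the choice of $z^*$. Thus \eqref{phi} fails, and so do both inequalities in \eqref{goal}. \qed

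\section{Proof of Corollary \ref{pen}}
We have $\lambda\geq2\|g\|_\infty$. The proof of Theorem \ref{upper}(a) applies with $\|g\|_\infty+\lambda$ in place of $\|g\|_\infty$, since proximal maps are firmly non-expansive. It gives the error bound, and $\|\beta^t-\beta^*\|_*\leq C\lambda$ after $O(\log n)$ steps. By \eqref{exc}, $|e_j^t|\leq\lambda/2$ outside $Z_t$. The next iterate is obtained by soft thresholding $\beta^*+g-e^t$ at a level of at least $\lambda$, so it is supported on $S\cup Z_t$. Thus the late iterates and the optimum are $2k$-sparse, and $\|d^t\|_1^2\leq4k\|d^t\|_2^2$. Now \eqref{contract} gives $\|d^{t+1}\|_2^2\leq\frac13\|d^t\|_2^2$, and uniqueness follows as before. \qed

\end{document}
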